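# The cost of exact second-order tests in Augmented Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** When $r$ inequality constraints are penalized, the Augmented Lagrangian has a discontinuous Hessian. Birgin, Haeser, and Ramos therefore stop the subproblem solver with a relaxed curvature test, which counts as active every constraint lying in a band of width $\varepsilon$. We study the price of removing the band, for normalized data with bounded derivatives up to order three. On unconstrained subproblems, the relaxed test is met in polynomial time with $O(\varepsilon^{-3})$ evaluations, whatever the number of constraints. No bound independent of $r$ holds for the exact test: for fixed small $\varepsilon$ and unrestricted computation, $\Theta(\log\log r)$ evaluations are necessary and sufficient. In polynomial time, $O(\varepsilon^{-3}+\varepsilon^{-5/3}r^{1/3})$ evaluations suffice. Under the planted clique hypothesis, no polynomial-time method can use only $\mathrm{poly}(1/\varepsilon)\,r^{a}$ evaluations with $a<1/8$. The lower bounds apply to randomized methods that see every constraint and its derivatives. They remain valid for ball- and box-constrained subproblems.

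**Keywords** Augmented Lagrangian methods · Second-order stationary points · Evaluation complexity · Lower bounds · Planted clique

## 1 Introduction

An Augmented Lagrangian method reaches second-order stationary points by solving its subproblems approximately up to second order. With inequality constraints, the objective function of a subproblem has the Powell–Hestenes–Rockafellar (PHR) form

$$F(x)=f_0(x)+\frac12\sum_{i=1}^r\max\{0,f_i(x)\}^2. \tag{1}$$

Its Hessian may jump wherever some $f_i$ changes sign. Following [2], Birgin, Haeser, and Ramos [5] test curvature with the matrix

$$\nabla^2F_\delta(x)=\nabla^2f_0(x)+\sum_{i=1}^r\max\{0,f_i(x)\}\nabla^2f_i(x)+\sum_{f_i(x)\ge-\delta}\nabla f_i(x)\nabla f_i(x)^T, \tag{2}$$

where the width $\delta$ of the band equals the subproblem tolerance $\varepsilon$. For $\delta=0$, (2) is the true Hessian at every point where no $f_i$ vanishes. For $\delta>0$, it may conceal negative curvature. At the end of [5, Sect. 3] it is observed that $\delta=0$ gives a stronger condition, while a positive band makes termination easier. We ask how much easier, and whether a better solver could do without the band.

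Later convergence results for second-order Augmented Lagrangians weaken the constraint qualification [3], or strengthen the optimality condition by replacing the square in (1) with a fourth power [17]. Complexity bounds are known for first-order points [6], and for second-order points under equality constraints [12], where the Hessian does not jump.

For general functions with Lipschitz gradients, Guan and So study second-order points in the averaged sense of Goldstein [10] and prove lower bounds for deterministic methods [11]. In [10, Sect. 6.2] they ask for algorithms and hardness results for getting close to a non-averaged approximate second-order point. The first-order counterpart for Lipschitz functions is treated in [15]. In these lower bounds the nonsmooth function is a black box. An Augmented Lagrangian solver knows much more, since it can evaluate each smooth $f_i$ with its derivatives and so anticipate the jumps.

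We give the solver all of this information. For the normalized class of Sect. 2, we prove the following.

(a) The band can be narrowed from $\varepsilon$ to $\varepsilon^3$ while keeping polynomial time and $O(\varepsilon^{-3})$ evaluations. It can be removed in polynomial time with $O(\varepsilon^{-3}+\varepsilon^{-5/3}r^{1/3})$ evaluations.

(b) If the work between evaluations is not charged, the band can be removed with $O(\varepsilon^{-3}+\log\log r)$ evaluations. For small $\varepsilon$, every method needs $\Omega(\log\log r)$.

(c) Under the planted clique hypothesis, no polynomial-time method removes the band with $\mathrm{poly}(1/\varepsilon)\,r^a$ evaluations, for any $a<1/8$. This holds even if the output need only lie within distance $\varepsilon$ of an acceptable point.

Item (c) is the main result. Evaluation complexity usually ignores the cost of minimizing the models [9]. Items (b) and (c) exhibit a task, solvable in polynomial time, for which this convention changes the dependence on $r$ from a power to a double logarithm.

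Several ingredients are borrowed. Hard instances that disclose one hidden block per evaluation are standard; see [8]. The link between planted cliques and sparse eigenvectors comes from Berthet and Rigollet [4]. Extracting the first secret that an algorithm finds unaided resembles the student–teacher argument of [16]. The accumulated proximal terms in Theorem 3.2 follow the Borwein–Preiss variational principle [7].

Section 2 fixes the framework. Section 3 contains the upper and lower bounds. Section 4 relates them to constrained subproblems, and Sect. 5 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean for vectors and is the induced norm for matrices and multilinear maps. We write $v_+=\max\{0,v\}$ componentwise, $D^k$ for the $k$th derivative, $\mathbf 1_K$ for the indicator vector of a set $K$, and $\mathcal I$ for the identity matrix.

## 2 Subproblem framework

Consider an objective function $f_0$, penalized constraints $G(x)\le0$, multiplier estimates $\bar u\ge0$, and a penalty parameter $\rho$. The Augmented Lagrangian is (1) with $f_i=\sqrt\rho\,(G_i+\bar u_i/\rho)$. Until Sect. 4 there are no lower-level constraints.

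Write $f=(f_1,\dots,f_r)$. Let $\mathcal F(n,r)$ be the class of functions (1) on $\mathbb R^n$ with $C^3$ data such that $F(0)\le1$ and, everywhere,

$$f_0\ge0,\qquad \|D^2f_0\|,\ \|D^3f_0\|\le1,\qquad \|Df\|,\ \|D^2f\|,\ \|D^3f\|\le1 .$$

**Definition 2.1** Given $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, we say that $x$ is an *$(\varepsilon,\delta)$-point* of $F$ if

$$\|\nabla F(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2F_\delta(x)\succeq-\varepsilon\mathcal I .$$

The test of [5] is the case $\delta=\varepsilon$, and the *exact test* is the case $\delta=0$. Replacing $(f_0,f)$ with $(f_0/\Lambda^2,f/\Lambda)$ will be called *scaling by $\Lambda$*. The $(\varepsilon/\Lambda^2,\delta/\Lambda)$-points of the scaled function are the $(\varepsilon,\delta)$-points of the original one.

An *evaluation* at $x$ returns the values, gradients, and Hessians of all of $f_0,\dots,f_r$. A *polynomial-time* algorithm is a probabilistic Turing machine that evaluates at rational points and reads the answers to the precision it chooses. It runs in time polynomial in $n$, $r$, $1/\varepsilon$, and, when $\delta>0$, $1/\delta$.

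Shifting the constraints reduces the exact test to one with a narrow band.

**Lemma 2.1** *Let $F\in\mathcal F(n,r)$ and $\delta=\varepsilon/(2\sqrt r)$. Define $\tilde F$ by replacing each $f_i$, $i\ge1$, with $\tilde f_i=f_i-\delta$. Then $\tilde F\in\mathcal F(n,r)$, and every $(\varepsilon/2,\delta)$-point of $\tilde F$ is an $(\varepsilon,0)$-point of $F$.*

*Proof* The shift leaves the derivatives of the data unchanged and does not increase $F(0)$. The vector $v=f_+-\tilde f_+$ has norm at most $\varepsilon/2$. It remains to note that $\nabla F-\nabla\tilde F=Df^Tv$ and $\nabla^2F_0-\nabla^2\tilde F_\delta=\sum_iv_i\nabla^2f_i$. □

Let $f_0^y$ and $f^y$ be the second-order Taylor polynomials of the data at $y$. Let $F^y$ be the function (1) built from them. One evaluation determines this model. A quadratic added to a model is regarded as part of its smooth term.

**Lemma 2.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $F\in\mathcal F(n,r)$ and $F(y_0)\le1$. Let $x$, $x+s$, and $y$ lie within distance $1/2$ of $y_0$. Let $P$ be the sum of $F^y$ and a quadratic whose Hessian has norm at most $1$. Then, for $\ell=\|x-y\|$ and $\delta>0$,*

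$$P(x+s)\le P(x)+\nabla P(x)^Ts+C_0\|s\|^2, \tag{3}$$

$$P(x+s)\le P(x)+\nabla P(x)^Ts+\tfrac12s^T\nabla^2P_{\delta/2}(x)s+C_0\|s\|^3\quad\text{if }\|s\|\le\delta/4, \tag{4}$$

$$|F(x)-F^y(x)|\le C_0\ell^3,\qquad\|\nabla F(x)-\nabla F^y(x)\|\le C_0\ell^2, \tag{5}$$

$$\nabla^2F_\delta(x)\succeq\nabla^2F^y_{\delta/2}(x)-C_0\ell\,\mathcal I\quad\text{if }\ell^3\le\delta. \tag{6}$$

*Proof* We have $\|f(y_0)_+\|\le\sqrt2$. Hence, on the ball under consideration, $\|f_+\|\le4$, $\|f^y_+\|\le4$, and $\|Df^y\|\le2$. Put

$$h=f^y(x+s)-f^y(x)=Df^y(x)s+\tfrac12D^2f(y)[s,s],$$

so that $\|h\|\le2\|s\|$. Applying $(u+h_i)_+^2\le u_+^2+2u_+h_i+h_i^2$ with $u=f_i^y(x)$ gives (3).

If $\|s\|\le\delta/4$, the components with $f_i^y(x)<-\delta/2$ stay negative, and their terms $h_i^2$ can be omitted. Over the other components, $\sum h_i^2=\sum(\nabla f_i^y(x)^Ts)^2+O(\|s\|^3)$. This gives (4).

At $x$, the data and their Taylor polynomials differ by at most $\ell^3/6$ in value, $\ell^2/2$ in first derivative, and $\ell$ in second derivative. This gives (5). If $\ell^3\le\delta$, then $f_i^y(x)\ge-\delta/2$ implies $f_i(x)\ge-\delta$. Dropping the remaining rank-one terms of $\nabla^2F_\delta(x)$ and comparing the two matrices gives (6). □

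## 3 The cost of narrowing the band

### 3.1 Upper bounds

Fix $c=1/(256C_0)$. The first algorithm takes short steps on a model, and evaluates again only after it has moved far enough.

**Algorithm 3.1** Let $\varepsilon,\delta\in(0,1]$ be given. Set $\ell=\min\{c\varepsilon,\delta^{1/3}\}$ and $y\leftarrow0$.

**Step 1** Evaluate at $y$, define $P=F^y+\frac{\varepsilon}{16}\|\cdot-y\|^2$, and set $x\leftarrow y$.

**Step 2** If $\|\nabla P(x)\|>\varepsilon/2$, move $x$ a distance $c\varepsilon$ along $-\nabla P(x)$. Otherwise, look for a unit vector $d$ with $d^T\nabla^2P_{\delta/2}(x)d<-\varepsilon/2$ and $\nabla P(x)^Td\le0$. If there is one, move $x$ a distance $\tau=\min\{c\varepsilon,\delta/4\}$ along $d$. If there is none, return $x$.

**Step 3** If $\|x-y\|<\ell$, go to Step 2. Otherwise, set $y\leftarrow x$ and go to Step 1.

**Theorem 3.1** *For $F\in\mathcal F(n,r)$, Algorithm 3.1 returns an $(\varepsilon,\delta)$-point in polynomial time with $O(\varepsilon^{-3}+\varepsilon^{-1}\delta^{-2/3})$ evaluations. Consequently, an $(\varepsilon,0)$-point can be found in polynomial time with $O(\varepsilon^{-3}+\varepsilon^{-5/3}r^{1/3})$ evaluations.*

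*Proof* Assume inductively that $F(y)\le1$. By (3) and (4), each move decreases $P$ by at least $\min\{c\varepsilon^2/4,\varepsilon\tau^2/8\}$. By (5), $P\ge-C_0$ in the region visited. So polynomially many moves are made on each model.

When Step 3 replaces $y$, we have $\ell\le\|x-y\|\le2c\varepsilon$ and $P(x)\le P(y)$. Thus

$$F(x)\le F(y)-\frac{\varepsilon}{16}\|x-y\|^2+C_0\|x-y\|^3\le F(y)-\frac{\varepsilon}{32}\|x-y\|^2. \tag{7}$$

Since $F\ge0$, this happens at most $32/(\varepsilon\ell^2)$ times.

At the returned point, (5) and (6) give $\|\nabla F(x)\|\le\varepsilon/2+\varepsilon\ell/8+C_0\ell^2$ and $\nabla^2F_\delta(x)\succeq-(\varepsilon/2+\varepsilon/8+C_0\ell)\mathcal I$. Both errors are below $3\varepsilon/4$. The decreases and the final test have slack polynomial in $\varepsilon$ and $\delta$. It therefore suffices to compute the data, directions, and iterates to inverse-polynomial accuracy.

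The last statement follows from Lemma 2.1. □

Far fewer evaluations are needed if the models may be minimized globally.

**Theorem 3.2** *Let $F\in\mathcal F(n,r)$, and allow unrestricted computation between evaluations. For $\delta>0$, an $(\varepsilon,\delta)$-point can be found with $O(\varepsilon^{-3}+\log\log(4/\delta))$ evaluations. An $(\varepsilon,0)$-point can be found with $O(\varepsilon^{-3}+\log\log(4r))$ evaluations, and a point within distance $\varepsilon$ of one with $O(\varepsilon^{-3})$.*

*Proof* Put $\ell_j=c\varepsilon2^{-j-2^j}$ and $\alpha_j=\varepsilon2^{-j}/16$. Start from $y_0=0$. Given $y_0,\dots,y_j$, let $y_{j+1}$ be a global minimizer of

$$P_j(x)=F^{y_j}(x)+\sum_{i=0}^j\alpha_i\|x-y_i\|^2$$

over the closed ball $\mathcal B_j$ with center $y_j$ and radius $\ell_j$. If $\|y_1-y_0\|>\ell_0/2$, restart with $y_0\leftarrow y_1$. By (7), there are $O(\varepsilon^{-3})$ restarts.

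We claim that, after the last restart, $\|y_{j+1}-y_j\|\le\ell_j/2$ for every $j$. Assume this for some $j$. Then $\mathcal B_{j+1}\subset\mathcal B_j$. By (5), the function $F^{y_{j+1}}-F^{y_j}$ is $2C_0\ell_j^2$-Lipschitz on $\mathcal B_{j+1}$. Since $y_{j+1}$ minimizes $P_j$ on $\mathcal B_j$, every $x\in\mathcal B_{j+1}$ satisfies

$$P_{j+1}(x)-P_{j+1}(y_{j+1})\ge\alpha_{j+1}\|x-y_{j+1}\|^2-2C_0\ell_j^2\|x-y_{j+1}\|.$$

Hence $\|y_{j+2}-y_{j+1}\|\le2C_0\ell_j^2/\alpha_{j+1}=\ell_{j+1}/2$, which proves the claim.

Stop at the first $j$ with $\ell_j^3\le\delta$, so that $j=O(\log\log(4/\delta))$. The minimizer $y_{j+1}$ is interior. Thus $\nabla P_j(y_{j+1})=0$ and, by (4), $\nabla^2(P_j)_{\delta/2}(y_{j+1})\succeq0$. The gradient and the Hessian of the added quadratic have norm at most $\varepsilon/4$ there. By (5) and (6), $y_{j+1}$ is an $(\varepsilon,\delta)$-point. It lies within distance $\ell_0\le\varepsilon$ of $y_0$. Lemma 2.1 gives the statements for $\delta=0$. □

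### 3.2 A lower bound for all algorithms

Both lower bounds use the same device. Each variable is held near zero by two overlapping penalty terms. A small smooth perturbation separates the two terms on a hidden set of variables, which exposes negative curvature. Escaping from that curvature switches on the perturbation of the next hidden set.

Fix a nondecreasing $C^3$ function $\psi$, piecewise polynomial with rational coefficients, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\chi(x)=1-\psi(\|x\|^2/2),\qquad V(x)=\|x\|^2\psi(\|x\|^2/2).$$

On the unit ball, $\chi=1$ and $V=0$. For $\|x\|^2\ge2$, $\chi=0$ and $V=\|x\|^2$. We always have $x^T\nabla V(x)\ge0$. The derivatives of $\chi$ up to order three, as well as $D^2V$ and $D^3V$, are bounded by absolute constants.

Given $m>0$ and a $C^3$ map $e:\mathbb R^n\to[0,2m]^n$, consider the PHR function with $2n$ constraints

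$$\Pi(x)=\frac12\sum_{i=1}^n\Big[(m-e_i(x)+x_i)_+^2+(m-e_i(x)-x_i)_+^2\Big].$$

**Lemma 3.1** *Assume that $e_i\equiv0$ for $i$ outside a set $K$. Assume that $m\sqrt{|K|}$ and $\|D^ke\|$, $k=1,2,3$, are at most $\zeta\le1$. Let $0\le\delta<m/2$.*

1. *If $\|x\|\ge1$, then $x^T\nabla\Pi(x)\ge(1-4\zeta)\|x\|^2+\|z\|^2$. Here $z_i=x_i$ if $i\notin K$ and $|x_i|\le m$, and $z_i=0$ otherwise.*
2. *Let $\|x\|\le1$, and let $d$ be a unit vector supported on indices with $e_i(x)=2m$. Then $d^T\nabla^2\Pi_\delta(x)d\le1+8\zeta$. If also $|x_i|\le m/2$ on the support of $d$, then $d^T\nabla^2\Pi_\delta(x)d\le5\zeta$.*

*Proof* Put $\xi_i=(m-e_i+x_i)_+$ and $\eta_i=(m-e_i-x_i)_+$. Since $\xi_i+\eta_i\le|x_i|+2m$, the restriction of $\xi+\eta$ to $K$ has norm at most $\|x\|+2$. We have

$$x^T\nabla\Pi(x)=\sum_i(\xi_i-\eta_i)x_i-(\xi+\eta)^TDe(x)x.$$

For $i\notin K$, the $i$th summand is $2x_i^2$ if $|x_i|\le m$, and is at least $x_i^2$ otherwise. For $i\in K$, it is at least $x_i^2-m|x_i|$. The sum is therefore at least $\|x\|^2+\|z\|^2-\zeta\|x\|$. For $\|x\|\ge1$, the last term has modulus at most $3\zeta\|x\|^2$. This proves item 1.

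In item 2, the terms containing $\nabla^2e_i$ contribute at most $3\zeta$. The rank-one terms contribute the squared norm of the vector with entries $\pm d_i-\nabla e_i^Td$, taken over the constraints counted in (2). The part involving $e$ has norm at most $\sqrt2\zeta$.

On the support of $d$, the two constraints add up to $-2m$, so at most one is counted. The squared norm is then at most $(1+\sqrt2\zeta)^2\le1+5\zeta$. If $|x_i|\le m/2$ on the support, neither constraint is counted there, and the squared norm is at most $2\zeta$. □

With bounded third derivatives, a move of length $w$ can switch on a perturbation of size about $w^3$. Iterating this produces the double logarithm.

**Theorem 3.3** *There are absolute constants $\varepsilon_0,c_0,R_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\ge0$, and $R=\min\{r,1/\delta\}\ge R_0$, where $1/0=\infty$. For some $n\le r$, every randomized algorithm that finds an $(\varepsilon,\delta)$-point of each $F\in\mathcal F(n,r)$ with probability at least $1/2$ makes at least $c_0\log\log R$ evaluations in the worst case.*

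*Proof* Let $t$ be a large absolute integer constant, and let $J\ge1$. Put

$$w_j=t^{-4^j}\quad(0\le j\le J),\qquad m=w_J,\qquad n=256/m^2.$$

Choose disjoint sets $K_1,\dots,K_J\subset\{1,\dots,n\}$ uniformly at random, with $|K_j|=(w_j/m)^2$. Their union $K$ has at most $n/2$ elements. Define

$$u_j(x)=\frac4{w_j^2}\sum_{i\in K_j}x_i^2,\qquad e(x)=2m\chi(x)\sum_{j=1}^J\Big(\prod_{1\le l<j}\psi(u_l(x))\Big)\mathbf 1_{K_j}.$$

For $k\le3$, the $k$th derivative of $\psi\circ u_l$ is $O(w_l^{-k})$. Also, $\sum_{l<j}w_l^{-1}\le2w_{j-1}^{-1}$. By the Leibniz rule, the derivatives of the $j$th term of $e$ are $O(w_jw_{j-1}^{-3})=O(w_{j-1})$. Hence the derivatives of $e$ are $O(1/t)$, as is $m\sqrt{|K|}$. We fix $t$ so that Lemma 3.1 applies with $\zeta=1/50$.

Let $f_0(x)=1-\|x\|^2/4+V(x)$ and $F=f_0+\Pi$, and let the band be narrower than $m/2$. For $\|x\|\ge1$, item 1 of the lemma gives

$$x^T\nabla F(x)\ge0.4\|x\|^2. \tag{8}$$

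Now let $\|x\|<1$, and suppose that $j$ is the first index with $u_j(x)<1$. Then $e_i(x)=2m$ on $K_j$, and some $i\in K_j$ has $|x_i|<m/2$. By item 2, the $i$th diagonal entry of (2) is at most $-0.4$. So any point accepted with tolerance $1/3$ satisfies $\|x\|<1$ and $u_j(x)\ge1$ for all $j$.

Say that $x$ *touches* $K_j$ if $\|x\|^2\le2$ and $u_j(x)\ge1/2$. If $x$ does not touch $K_j$, the terms of $e$ with index greater than $j$ vanish near $x$. The evaluation at $x$ then depends only on $K_1,\dots,K_j$.

We may therefore draw the sets as they are needed. At each point produced by the algorithm, including its output, inspect $K_1,K_2,\dots$ up to the first untouched set, and draw those not yet drawn. When $K_j$ is drawn, the current point $x$ is already fixed. If $\|x\|^2\le2$, the conditional expectation of $u_j(x)$ is at most

$$\frac4{w_j^2}\cdot\frac{2|K_j|}{n}\cdot2=\frac1{16}.$$

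So $K_j$ is touched when it is drawn with probability at most $1/8$. The expected number of such sets is at most $J/8$.

Each point draws at most one set that it does not touch, and a correct output touches all $J$ sets. A successful run with at most $J/2$ points thus has at least $J/2$ sets that were touched when drawn. By Markov's inequality, this has probability at most $1/4$.

Finally, $f_0\ge0$, $F(0)\le257$, and the relevant derivatives are bounded by absolute constants. Scaling by an absolute constant $\Lambda$ places $F$ in $\mathcal F(n,2n)$. Take $\varepsilon_0=1/(3\Lambda^2)$, and take the largest $J$ such that $2n\le r$ and $\Lambda\delta<m/2$. Add constraints $f_i\equiv-1$ until there are $r$. Then $J\ge\log_4\log R-O(1)$, and more than $J/2-1$ evaluations are needed. □

### 3.3 A lower bound for polynomial-time algorithms

The chain above is short because its scale keeps shrinking. We now restore the scale at every link. Each perturbation releases a direction of negative curvature that extends much farther than the perturbation itself. These directions are present in $\nabla^2f_0$ from the start, but they are computationally hard to find.

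**Hypothesis 3.1** (*Planted clique*) Fix $\gamma\in(0,1/2)$. Draw a graph on $\nu$ vertices with independent edges of probability $1/2$. Then turn a uniformly random set of $\lceil\nu^{1/2-\gamma}\rceil$ vertices into a clique. No probabilistic polynomial-time algorithm recovers that set with probability at least $1/\nu$ for infinitely many $\nu$.

This is a search form of the standard conjecture; see [14] for its origin and [13] for relations among its variants. Cliques of size proportional to $\sqrt\nu$ can be found in polynomial time [1].

**Theorem 3.4** *Assume Hypothesis 3.1, and let $0<a<1/8$ and $C>0$. No polynomial-time algorithm can, for all $n$, $r$, $\varepsilon$, and $F\in\mathcal F(n,r)$, use at most $C\varepsilon^{-C}r^a$ evaluations and return, with probability at least $1/2$, a point within distance $\varepsilon$ of an $(\varepsilon,0)$-point.*

*The same holds for $(\varepsilon,\delta)$-points, with $\delta>0$ part of the input and at most $C\varepsilon^{-C}\delta^{-2a}$ evaluations.*

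We first construct the instances. Fix a positive integer $b$ such that

$$12C+a(16b+54)<2b, \tag{9}$$

and put $p=4b+12$. In this subsection, $t$ is an even integer tending to infinity, and asymptotic notation refers to this limit. Define

$$\kappa=t^{2p},\qquad\nu=t^2\kappa^2,\qquad N=t^{2b},\qquad n=\nu+(N-1)\kappa\le2\nu,$$

$$\beta=t^{-5},\qquad m=\frac t\kappa,\qquad w=t^{-b-1},\qquad M=\frac w{\sqrt\kappa},\qquad h=\frac{w^2}t,\qquad q=\frac{w^2}{16h^2}.$$

Note that $m\le M\le h$ and $Nw^2=t^{-2}$.

Choose disjoint sets $K_1,\dots,K_N\subset\{1,\dots,n\}$ of size $\kappa$ uniformly at random, and let $K$ be their union. Make each set a clique, and include every other edge independently with probability $1/2$. Let $B$ have zero diagonal, entries $+1$ at edges, and entries $-1$ at non-edges. Let $W$ be obtained from $B$ by zeroing the entries inside each clique.

With probability $1-o(1)$, the principal submatrices of $W$ satisfy

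$$\|W_S\|\le8\sqrt{|S|\ln n}\quad\text{for every nonempty }S, \tag{10}$$

and

$$\text{for every }j,\text{ each vertex outside }K_j\text{ has at most }0.6\kappa\text{ neighbors in }K_j. \tag{11}$$

Indeed, for a fixed unit vector $v$ supported on $S$, Hoeffding's inequality bounds the probability of $|v^TWv|>4\sqrt{|S|\ln n}$ by $2n^{-4|S|}$. The norm $\|W_S\|$ is at most twice the maximum of $|v^TWv|$ over a $1/4$-net with at most $9^{|S|}$ points [18, Chap. 4]. A union bound gives (10). Hoeffding's inequality and a union bound also give (11). For large $t$, (10) implies $\|W\|\le t^2\kappa$ and $\|B\|\le(t^2+1)\kappa$.

Let $\theta(s)=s^2/(1+s^2)$, and define

$$u_j(x)=\frac1q\sum_{i\in K_j}\theta(x_i/h),\qquad T_0=1,\qquad T_j=\psi\circ u_j,$$

$$e(x)=2m\chi(x)\sum_{j=1}^NT_{j-1}(x)\mathbf 1_{K_j}. \tag{12}$$

The instance has $r=4n$ constraints and is given by

$$f_0(x)=2+\frac{\beta-1}2\|x\|^2-\frac{2\beta}\kappa x^TBx+V(x),$$

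$$F(x)=f_0(x)+\Pi(x)+\frac12\sum_{i=1}^n\Big[(x_i-M)_+^2+(-x_i-M)_+^2\Big].$$

As before, $x$ *touches* $K_j$ if $\|x\|^2\le2$ and $u_j(x)\ge1/2$.

**Lemma 3.2** *Assume (10), and let $t$ be large. After scaling by $t^3$, $F$ belongs to $\mathcal F(n,4n)$. For $\varepsilon=t^{-12}$ and $0\le\delta\le t^{-2p-3}$, every point within distance $\varepsilon$ of an $(\varepsilon,\delta)$-point of the scaled function touches some $K_j$ with $j>N/2$.*

*Proof* We begin with the derivatives. Since $(\theta')^2\le4\theta$ and $\theta''$, $\theta'''$ are bounded,

$$\|\nabla u_j\|\le8\sqrt{u_j}/w,\qquad\|D^2u_j\|=O(w^{-2}),\qquad\|D^3u_j\|=O(w^{-2}h^{-1}). \tag{13}$$

The derivatives of $\psi$ vanish beyond $1$. So the derivatives of $T_j$ up to order three are $O(w^{-2}h^{-1})=O(t^{4b+5})$. The functions $T_j$ depend on disjoint sets of variables. Hence the same bound holds for the derivatives of the vector $(T_0,\dots,T_{N-1})$, whose norm is at most $t^b$. Therefore

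$$\|D^ke\|=O(m\sqrt\kappa\,t^{4b+5})=O(t^{-6}),\qquad k=1,2,3.$$

Also, $m\sqrt{|K|}=t^{1+b-p}\le t^{-6}$. Thus Lemma 3.1 applies with $\zeta=O(t^{-6})=o(\beta)$.

Since $\beta\|B\|/\kappa=o(1)$, we have $f_0\ge0$, and all the derivatives restricted in Sect. 2 are $O(1)$. Moreover, $F(0)\le2+nm^2\le2+2t^4$. This proves the first statement. An $(\varepsilon,\delta)$-point of the scaled function is a $(\beta/2,1/\kappa)$-point of the unscaled one, and $1/\kappa<m/2$. We work with the unscaled function from now on.

Next, we show that

$$x^T\nabla F(x)>\tfrac12\beta\|x\|^2\quad\text{whenever }\|x\|\ge1. \tag{14}$$

If $\|x\|^2\ge2$, then $x^T\nabla f_0(x)\ge0$, and (14) follows from Lemma 3.1. Let $1\le\|x\|^2\le2$. Take $z$ as in that lemma, and put $y=x-z$ and $\Gamma=\sum_i(|x_i|-M)_+|x_i|$. Then

$$x^T\nabla F(x)\ge(\beta-4\zeta)\|x\|^2+\|z\|^2+\Gamma-\frac{4\beta}\kappa x^TBx. \tag{15}$$

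The support of $y$ has at most $N\kappa+2/m^2\le3\kappa^2/t^2$ elements. By (10), $|y^TWy|\le o(\kappa)\|y\|^2$. Hence

$$\frac{4\beta}\kappa x^TWx\le o(\beta)\|y\|^2+8\beta t^2\|y\|\|z\|+4\beta t^2\|z\|^2\le o(\beta)\|y\|^2+\|z\|^2,$$

where we used $8\beta t^2\|y\|\|z\|\le\frac12\|z\|^2+32\beta^2t^4\|y\|^2$. For the cliques, the inequality $x_i^2\le2(|x_i|-M)_+|x_i|+4M^2$ gives

$$\frac{4\beta}\kappa x^T(B-W)x\le4\beta\sum_{i\in K}x_i^2\le8\beta\Gamma+16\beta Nw^2\le\Gamma+o(\beta).$$

Substituting both estimates in (15) proves (14).

Now let $\|x\|<1$, and suppose that $j$ is the first index with $u_j(x)<1$. Then $e_i(x)=2m$ on $K_j$. Each index with $|x_i|\ge M/2$ has $\theta(x_i/h)\ge M^2/(8h^2)=2q/\kappa$. So the set $A=\{i\in K_j:|x_i|<M/2\}$ has more than $\kappa/2$ elements.

Put $d=\mathbf 1_A/\sqrt{|A|}$, so that $d^TBd=|A|-1$. For $i\in A$, the constraints $\pm x_i-M$ lie below the band. By Lemma 3.1,

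$$d^T\nabla^2F_{1/\kappa}(x)d\le\beta-1-\frac{4\beta}\kappa\Big(\frac\kappa2-1\Big)+1+8\zeta=-\beta+o(\beta).$$

Consequently, every accepted point $\tilde x$ satisfies $\|\tilde x\|<1$ and $u_j(\tilde x)\ge1$ for all $j$.

Finally, let $\|x-\tilde x\|\le\varepsilon$, so that $\|x\|^2\le2$. For some $j>N/2$, the restriction of $x-\tilde x$ to $K_j$ has norm at most $\varepsilon\sqrt{2/N}=\sqrt2\,\varepsilon tw$. By (13), $\sqrt{u_j}$ is a $(4/w)$-Lipschitz function of the variables in $K_j$. Hence $\sqrt{u_j(x)}\ge1-4\sqrt2\,\varepsilon t$, and $x$ touches $K_j$. □

The function $\theta$ saturates, so a clique cannot be touched by guessing only a few of its vertices. In fact, touching a clique is enough to recover it.

**Lemma 3.3** *Assume (10) and (11), and let $t$ be large. Given $B$, the cliques other than $K_j$, and any rational point $x$ that touches $K_j$, one can compute $K_j$ in polynomial time.*

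*Proof* Put $\pi_i=\theta(x_i/h)$ and $Q=2/h^2=2t^{4b+6}$. Then $\pi\in[0,1]^n$, $\sum_i\pi_i\le Q$, and $\sum_{i\in K_j}\pi_i\ge q/2$. As $Q$ is an integer, $\pi$ is a convex combination of indicators of sets with at most $Q$ elements.

Suppose that $Q$ vertices $v$ satisfy $|(W\pi)_v|\ge q/8$. Let $\sigma$ carry the signs of $W\pi$ on these vertices and vanish elsewhere. By (10) and convexity,

$$Qq/8\le\sigma^TW\pi\le8Q\sqrt{2Q\ln n}.$$

This gives $q\le128\,t^{2b+3}\sqrt{\ln n}$, which contradicts $q=t^{2b+4}/16$ for large $t$. So there are fewer than $Q$ such vertices.

For $v\notin K$, we have $(B\pi)_v=(W\pi)_v$. For $v\in K_j$, we have $(B\pi)_v\ge(W\pi)_v+q/2-1$. Let $U$ consist of the vertices outside the other cliques with $(B\pi)_v\ge q/4$. Then $U$ and $K_j$ differ in fewer than $Q=o(\kappa)$ vertices. By (11), $K_j$ is exactly the set of vertices with at least $0.8\kappa$ neighbors in $U$. □

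*Proof of Theorem 3.4* Suppose that such an algorithm exists. Run it on the scaled instance with $\varepsilon=t^{-12}$, and with $\delta=0$ or $\delta=t^{-8b-27}$, according to the case. We have $r\le8t^{16b+50}$. By (9), for large $t$ the algorithm produces at most $N/2$ points $x^1,x^2,\dots$, counting its output. We stop any run that exceeds the assumed time or evaluation bound.

By Lemma 3.2, with probability at least $1/2-o(1)$, conditions (10) and (11) hold and the output touches some $K_j$ with $j>N/2$. In this event there is a first index $i$ such that

$$x^i\text{ touches some }K_j\text{ with }j\ge i. \tag{16}$$

Consider also a *truncated run* with the same random choices, in which the $l$th evaluation is answered using only the first $l$ terms of (12). That answer depends only on $B$ and $K_1,\dots,K_l$. It can be computed exactly in polynomial time, since the data are piecewise rational.

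If $x^l$ touches none of $K_l,\dots,K_N$, the omitted terms vanish near $x^l$, so the answer is correct. The two runs therefore produce the same points up to and including the first one that satisfies (16). Hence, with probability at least $1/2-o(1)$, conditions (10) and (11) hold and the truncated run has a pair $i\le j$ as in (16).

Now take a planted clique instance with $\nu$ vertices and clique size $\kappa=\nu^{1/2-\gamma}$, where $\gamma=1/(4p+2)$. Choose $j\in\{1,\dots,N\}$ uniformly, and call the unknown clique $K_j$. Add $(N-1)\kappa$ vertices forming the other cliques, draw the remaining new edges with probability $1/2$, and relabel all vertices at random. Whatever $j$ is, $(B,K_1,\dots,K_N)$ has the distribution used above.

The first $j-1$ answers of the truncated run do not require $K_j$. We can thus compute its points $x^i$ with $i\le j$, apply the procedure of Lemma 3.3 to each, and return one of the resulting sets at random. This returns $K_j$ with probability at least $(1/2-o(1))/N^2\ge1/\nu$. The running time is polynomial in $\nu$, and the argument applies to every large even $t$. This contradicts Hypothesis 3.1. □

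## 4 Discussion

### 4.1 Constrained subproblems

The hard functions are subproblems of strictly feasible nonlinear programs. Take $\rho=1$, any $\bar u_i>\max\{0,f_i(0)\}$, and $G_i=f_i-\bar u_i$. Then $G(0)<0$, and $F$ is the Augmented Lagrangian for minimizing $f_0$ subject to $G(x)\le0$.

We may also add smooth convex lower-level constraints $g_i(x)\le0$ such that $g_i\le-1$ on the unit ball. Examples are $\|x\|^2\le4$ and $x\in[-2,2]^n$. In the test of [5], a multiplier of $g_i$ can be positive only if $g_i(x)\ge-\varepsilon$. In that case, convexity gives $x^T\nabla g_i(x)\ge g_i(x)-g_i(0)\ge0$.

By (8) and (14), no point with $\|x\|\ge1$ passes the first-order part of that test. For $\|x\|<1$, no lower-level constraint is $\varepsilon$-active, and the test reduces to Definition 2.1. The accepted points are therefore unchanged, and Theorems 3.3 and 3.4 hold for these constrained subproblems. The upper bounds have been proved only without lower-level constraints.

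### 4.2 What the band conceals

In the instances of Sect. 3.3, $\nabla F(0)=0$. With $\delta=\varepsilon$, both terms of $\Pi$ are counted for every variable at the origin, and (2) is positive definite. The test of [5] thus accepts the origin after one evaluation.

With unrestricted computation, $O(\varepsilon^{-3})$ evaluations bring a solver within distance $\varepsilon$ of a point that passes the exact test. Under Hypothesis 3.1, a polynomial-time solver needs about $N/2$ evaluations or more for the same task, because it must learn the cliques one at a time from the constraints.

## 5 Conclusions

The band in the curvature test of [5] is what allows an evaluation bound independent of the number of inequality constraints. For normalized unconstrained subproblems, its width can be reduced to $\varepsilon^3$ without changing the bound $O(\varepsilon^{-3})$. Removing it costs $\Theta(\log\log r)$ evaluations for fixed small $\varepsilon$ when computation is free. Under the planted clique hypothesis, it costs a power of $r$ for polynomial-time methods whose evaluation count depends polynomially on $1/\varepsilon$.

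Under the same hypothesis, the best exponent of $r$ for such methods lies between $1/8$ and $1/3$, and we have not determined it. The proof of Theorem 3.4 also takes $\varepsilon$ to be a small negative power of $r$. Whether a power of $r$ is needed when $\varepsilon$ is an absolute constant remains open.
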